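\documentclass[conference, final, letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\nin}{n^\mathrm{i}}
\newcommand{\dH}{d_\mathrm{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Single--Trial Decoding of Concatenated Codes without Tailbiting by the Weighted Guruswami--Sudan Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi--trial error/erasure decoding of concatenated codes attains half the designed distance and Forney's error exponent when every outer symbol has its own inner codeword. For a convolutional inner code, this calls for terminating or tailbiting symbol by symbol. We ask whether that is necessary. Let the outer code be a generalized {\em Reed--Solomon (RS)} code of distance $d$, and let inner code and channel be described by any trellis with integer metrics. We show that one trial of the weighted {\em Guruswami--Sudan (GS)} decoder recovers the transmitted codeword unless some trellis path with at least $d$ wrong symbols has an equal or better metric. The decoder is deterministic, and its time is polynomial in the trellis size, the field size and the bit length of the metrics. It corrects all errors below half the designed distance. On the binary symmetric channel, it attains Forney's exponent with random time--varying convolutional codes that are terminated only at the end of the frame. Erasures cannot replace the weights. We construct convolutional inner codes for which, at outer rates above $1/2$, the same radius takes $e^{\Omega(d)}$ trials of a bounded minimum distance or unweighted GS decoder, if the trial words are chosen without knowledge of the particular outer code.
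\end{abstract}

\section{Introduction}\label{sec:intro}

In {\em Generalized Minimum Distance (GMD)} or {\em multi--trial error/erasure (MTEE)} decoding \cite{forney_gmd, forney_book, blokh_zyablov}, an algebraic outer decoder is run several times while more and more unreliable symbols are erased. The guarantees of the method rest on one structural fact: the metric of an outer word is a sum of terms, each of which depends on a single symbol. This also applies to the sharper acceptance criterion of Taipale and Pursley \cite{taipale_pursley}.

The classical concatenation of a {\em Reed--Solomon (RS)} code with a convolutional code \cite{ccsds} lacks this structure, since an error event of the Viterbi decoder can extend over many outer symbols. Senger, Sidorenko, Bossert and Zyablov \cite{ssbz} therefore require a tailbiting inner code that confines each event to one symbol. Under this assumption, they optimize erasure thresholds and compare {\em Bounded Minimum Distance (BMD)} with {\em Guruswami--Sudan (GS)} outer decoding. They find that the advantage of the GS decoder can be made up by additional BMD trials.

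We ask what becomes of this comparison, and of Forney's guarantees, when the tailbiting is dropped. It turns out that the guarantees survive if the GS decoder is given weights instead of erasures. Call a word {\em dominant} if its metric is strictly better than that of every word which differs from it in at least $d$ symbols, where $d$ is the outer distance. For any inner trellis with integer metrics, we compute in polynomial time one weight matrix with which the GS decoder finds the transmitted codeword whenever it is dominant. The matrix comes from a single threshold on the {\em path metric}, located by bisection. Half the designed distance and, for random convolutional codes on the {\em binary symmetric channel (BSC)}, Forney's exponent follow. In the other direction, we construct convolutional codes for which subexponentially many BMD trials reach little more than a quarter of the designed distance. This holds for outer rates above $1/2$ and every rule that forms the trial words without using the particular outer code.

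The distance of concatenated codes with convolutional inner codes was studied by Justesen, Thommesen and Zyablov \cite{jtz}. Soft outputs and repeated Viterbi decoding improve such systems in practice \cite{hagenauer_hoeher, paaske}. We are not aware of an earlier polynomial--time decoder that provably reaches half their designed distance. If the outer code is list decodable up to capacity, like a folded RS code \cite{guruswami_rudra}, then list decoding the Viterbi output gives our guarantee with $d$ reduced by a small fraction of the code length. Our result has no such loss and holds for every generalized RS code. Note that a dominant word may differ from the Viterbi output in $d-1$ symbols, and that any set of $n-d+1$ positions of that output is matched by some codeword.

The weighted decoder is due to Guruswami and Sudan \cite{guruswami_sudan} and was developed into a soft--decision algorithm by Koetter and Vardy \cite{koetter_vardy}. Weights for inner {\em block} codes, aimed at the Johnson radius, are given in \cite{gs_soft, kv_cost}. Weights aimed at low error probability on {\em memoryless} channels are given in \cite{ratnakar_koetter, das_vardy}. The idea of covering a list of words by a distribution of small Euclidean norm is used by Jeronimo, Srivastava and Tulsiani \cite{jst}. We minimize the norm with the Frank--Wolfe method \cite{frank_wolfe}, following the analysis in \cite{jaggi}. Our contribution on the algorithmic side is to run this minimization on the inner trellis and to choose the threshold so that one matrix serves all dominant words.

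Section~\ref{sec:model} fixes the model, and Section~\ref{sec:threshold} contains the main theorem. Decoding radius and error probability are derived in Section~\ref{sec:radius}. Section~\ref{sec:nondominant} gives a randomized choice of weights that competes with the best possible one. The lower bound for error/erasure trials is proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusions} sums up.

\section{Concatenated Codes with an Inner Trellis}\label{sec:model}

The outer code is a generalized RS code over $\F_q$ with length $n\leq q$, dimension $k\geq 2$ and distance $d=n-k+1$. Any vector $\vx\in\F_q^n$ is called a {\em word}. In inner products, norms and real linear combinations, $\vx$ stands for the $q\times n$ matrix with ones at the entries $(x_j, j)$ and zeros elsewhere. With the entrywise inner product,
\begin{equation}\label{eqn:ip}
  \ip{\vx}{\vx'}=n-\dH(\vx,\vx'),\qquad \|\vx\|^2=n.
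\end{equation}
We say that a real $q\times n$ matrix $M$ {\em covers} the word $\vx$ if
\begin{equation}\label{eqn:cover}
  \ip{M}{\vx}>\sqrt{k-1}\,\|M\|.
\end{equation}
This is invariant under positive scaling of $M$. All we need about the outer decoder is its weighted curve fitting capability.

\begin{lemma}[Guruswami and Sudan \cite{guruswami_sudan}]\label{lemma:gs}
Given a nonnegative integer matrix $M$, all outer codewords covered by $M$ can be listed in time polynomial in $q$ and the sum of the entries of $M$.
\end{lemma}

One call of this algorithm is a {\em weighted trial}. Error/erasure decoding with the GS decoder is the special case in which every column of $M$ is a unit vector or zero.

Inner code, channel and received vector $\vy$ are described by a {\em trellis}. By this we mean a directed acyclic graph with $E$ edges in which every vertex lies on a path from a source to a sink. Each edge has a nonnegative integer metric, and some edges have a label $(j,\xi)\in\{1,\ldots,n\}\times\F_q$. Every source--sink path carries exactly one label for each position $j$, so it spells a word. Let $\mu(\vx)$ be the smallest total metric of a path that spells $\vx$, or $\infty$ if there is none. Let $T_{\min}$ be the smallest path metric and $T_{\max}\geq 1$ an integer upper bound on all path metrics.

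The standard example is the trellis of a convolutional encoder $\enc$ on the BSC, where $\mu(\vx)=\dH(\enc(\vx),\vy)$. Interleaving is included, since the symbols of other outer codewords can be left unlabeled.

For an integer threshold $T$, define the ball
\begin{equation*}
  \B(T):=\{\vx\in\F_q^n:\mu(\vx)\leq T\}.
\end{equation*}
A word $\vc$ is {\em dominant} if $\mu(\vc)<\infty$ and $\mu(\vx)>\mu(\vc)$ for all words $\vx$ with $\dH(\vx,\vc)\geq d$. By (\ref{eqn:ip}), a dominant word satisfies
\begin{equation}\label{eqn:dominant}
  \ip{V}{\vc}\geq k\quad\text{for all } V\in\conv\B(T),\; T\leq\mu(\vc),
\end{equation}
where $\conv$ denotes the convex hull.

Our decoder computes a matrix $M$ from the trellis, performs one weighted trial and outputs a listed codeword of smallest metric. The metric of a given word is obtained by Viterbi decoding on the edges compatible with it. A dominant codeword has a smaller metric than all other codewords, so it is the output as soon as it is covered.

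\section{Threshold Location and Weights}\label{sec:threshold}

The ball $\B(T)$ can be exponentially large, but linear functions can be minimized over it. Let $M$ be a nonnegative integer matrix with column sums $W\geq 1$. The {\em score} of a partial path is the sum of the entries of $M$ at its labels. For every vertex and every score in $\{0,\ldots,nW\}$, dynamic programming finds the smallest metric of a path from the source with that score. The smallest score that reaches the sink with metric at most $T$ yields a word $\vx\in\B(T)$ minimizing $\ip{M}{\vx}$. We call this a {\em pass}. It takes $O(EnW)$ operations.

A linear number of passes gives an approximate center of the ball.

\begin{lemma}\label{lemma:center}
For $T\geq T_{\min}$, at most $32n$ passes yield a matrix $V(T)\in\conv\B(T)$ and the number
\begin{equation*}
  a(T):=\min_{\vx\in\B(T)}\ip{V(T)}{\vx}
\end{equation*}
such that
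\begin{equation}\label{eqn:gap}
  \|V(T)\|^2\leq a(T)+\tfrac12.
\end{equation}
The entries of $V(T)$ have a common denominator of at most $512n^2$, and all passes have $W\leq 512n^2$.
\end{lemma}

\begin{IEEEproof}
Let $\vx_1$ be a word of metric $T_{\min}$. For $t\geq 1$ put
\begin{equation*}
  W_t:=\frac{t(t+1)}{2},\qquad V_t:=\frac{1}{W_t}\sum_{i=1}^t i\,\vx_i,
\end{equation*}
and use a pass to find $\vx_{t+1}\in\B(T)$ minimizing $\ip{V_t}{\vx}$. Stop with $V(T):=V_t$ as soon as
\begin{equation*}
  g_t:=\|V_t\|^2-\ip{V_t}{\vx_{t+1}}\leq\tfrac12.
\end{equation*}
It suffices to show that this happens for some $t<32n-2$.

Let $V^*$ have minimal norm in $\conv\B(T)$, and put $h_t:=\|V_t\|^2-\|V^*\|^2\geq 0$. We have $V_{t+1}=V_t+\gamma_t(\vx_{t+1}-V_t)$ with $\gamma_t=2/(t+2)$. Since $\|\vx_{t+1}-V_t\|^2\leq 2n$,
\begin{equation}\label{eqn:descent}
  h_{t+1}\leq h_t-2\gamma_t g_t+2n\gamma_t^2.
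\end{equation}
Moreover, $h_t\leq 2\ip{V_t}{V_t-V^*}\leq 2g_t$. This gives $h_t\leq 8n/(t+2)$ by induction, because $h_1\leq n$ and
\begin{equation*}
  h_{t+1}\leq(1-\gamma_t)h_t+2n\gamma_t^2\leq\frac{8n(t+1)}{(t+2)^2}\leq\frac{8n}{t+3}.
\end{equation*}
In particular, $h_{16n-2}\leq 1/2$. The $16n$ indices with $16n\leq t+2<32n$ have $1/(16n)<\gamma_t\leq 1/(8n)$. If $g_t>1/2$ for all of them, then by (\ref{eqn:descent}) each of these steps lowers $h_t$ by more than $3\gamma_t/4$. The total decrease would exceed $3/4$, which is impossible.
\end{IEEEproof}

Two requirements compete in the choice of $T$. A dominant word outside $\B(T)$ has inner product at least $k$ with $V(T)$ by (\ref{eqn:dominant}). This helps only if the ball is large enough to make $\|V(T)\|^2$ about $k$ or less. For words inside the ball we have the bound $a(T)$, which helps only if it is about $k$ or more. Both requirements can be met where $a(T)$ crosses $k-1/2$. This leads to our main theorem.

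\begin{theorem}\label{thm:main}
For every trellis, at most $32n(2+\lceil\log_2 T_{\max}\rceil)$ passes yield a nonnegative integer matrix $M$, with entry sum $O(n^6)$, that covers
\begin{enumerate}
\item[(i)] every dominant word, and
\item[(ii)] every word of every ball $\B(r)$ for which $\|V\|^2\geq k$ holds for all $V\in\conv\B(r)$.
\end{enumerate}
Hence, if an outer codeword is dominant, it is decoded with one weighted trial, in deterministic time polynomial in $q$, $E$ and $\log T_{\max}$.
\end{theorem}

\begin{IEEEproof}
Put $\kappa:=k-1/2$. Call a threshold $T\geq T_{\min}$ {\em narrow} if $a(T)\geq\kappa$ and {\em wide} otherwise. If $\B(r)$ is as in (ii), then by (\ref{eqn:gap}) all thresholds $T_{\min}\leq T\leq r$ are narrow. We distinguish three cases.

First, let $T_{\min}$ be wide, and take $V:=V(T_{\min})$. Then $\|V\|^2<k$ by (\ref{eqn:gap}), and $\ip{V}{\vc}\geq k$ for every dominant $\vc$ by (\ref{eqn:dominant}). This implies (\ref{eqn:cover}). The balls in (ii) are empty.

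Second, let $T_{\min}$ and $T_{\max}$ be narrow. Take $V:=V(T_{\max})$ and $a:=a(T_{\max})$. Every word $\vx$ of finite metric is covered, since
\begin{equation*}
  \ip{V}{\vx}^2\geq a^2>\left(a-\tfrac12\right)\left(a+\tfrac12\right)\geq(k-1)\|V\|^2.
\end{equation*}

Third, let $T_{\min}$ be narrow and $T_{\max}$ wide. Bisection, always keeping a narrow lower end and a wide upper end, finds a narrow $T$ for which $T+1$ is wide. This does not require $a$ to be monotonic. Choose $\beta\in[0,1]$ with $\beta a(T)+(1-\beta)a(T+1)=\kappa$ and take
\begin{equation*}
  V:=\beta V(T)+(1-\beta)V(T+1).
\end{equation*}
Convexity and (\ref{eqn:gap}) give $\|V\|^2\leq\kappa+1/2=k$. A word $\vx\in\B(T)$ lies in both balls, so $\ip{V}{\vx}\geq\kappa$. A dominant word $\vc\notin\B(T)$ has $\mu(\vc)\geq T+1$. Since $V\in\conv\B(T+1)$, (\ref{eqn:dominant}) gives $\ip{V}{\vc}\geq k>\kappa$. All these words are covered, because
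\begin{equation*}
  \kappa^2>k(k-1)\geq(k-1)\|V\|^2.
\end{equation*}
This proves (i). A ball as in (ii) has $r<T+1$, as $T+1$ is wide, and is thus contained in $\B(T)$.

It remains to scale $V$ to an integer matrix. In the first two cases we multiply by the denominator. In the third, let $W'$ and $W''$ be the denominators of $V(T)$ and $V(T+1)$, and put
\begin{multline*}
  M:=2W'W''\big[(\kappa-a(T+1))V(T)\\
  +(a(T)-\kappa)V(T+1)\big].
\end{multline*}
This is a positive multiple of $V$. It is integral because $2\kappa$, $W'a(T)$ and $W''a(T+1)$ are integers, and its entry sum is at most $2n^2W'W''=O(n^6)$. Lemma~\ref{lemma:center} has been used at most $2+\lceil\log_2 T_{\max}\rceil$ times. The last statement follows from Lemma~\ref{lemma:gs}.
\end{IEEEproof}

Part (ii) says that, for each received vector, the covered ball is as large as possible up to one outer information symbol. Indeed, suppose that some matrix $M^*$ covers $\B(r)$ when $k$ is replaced by $k+1$. Then $\ip{M^*}{V}>\sqrt{k}\,\|M^*\|$ on $\conv\B(r)$, so $\|V\|^2>k$ there by the Cauchy--Schwarz inequality, and $M$ covers $\B(r)$.

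\section{Decoding Radius and Residual Codeword Error Probability}\label{sec:radius}

Let $\enc$ be an inner encoder on $\F_q^n$ and $\dist$ a distance function. The {\em designed distance} of the concatenation is
\begin{equation*}
  D:=\min\{\dist(\enc(\vx),\enc(\vx')):\dH(\vx,\vx')\geq d\}.
\end{equation*}
It is the best bound on the minimum distance that uses nothing about the outer code except $d$. For an inner block code and Hamming distance, it is the usual product of the two distances.

\begin{corollary}\label{cor:half}
Let $\mu(\vx)$ be a strictly increasing function of $\dist(\enc(\vx),\vy)$. If an outer codeword $\vc$ has $\dist(\enc(\vc),\vy)<D/2$, then it is decoded.
\end{corollary}

\begin{IEEEproof}
If $\dH(\vx,\vc)\geq d$, then $\dist(\enc(\vx),\vy)>D/2$ by the triangle inequality. Thus $\vc$ is dominant.
\end{IEEEproof}

Besides Hamming distance, this includes Euclidean distance for integer--valued signals, also with finite intersymbol interference. It also includes edit distance, for which the trellis additionally records how many symbols of $\vy$ have been consumed.

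The next corollary extends list decoding up to the Johnson radius to inner codes with memory. The constant $\alpha$ takes the place of the inner minimum distance.

\begin{corollary}\label{cor:johnson}
Let $\enc$ have $N$ output bits and let $\mu(\vx)=\dH(\enc(\vx),\vy)$. Assume that $\dH(\enc(\vx),\enc(\vx'))\geq\alpha\,\dH(\vx,\vx')$ for some $\alpha>0$ and all words $\vx,\vx'$. If $r\leq N/2$ and
\begin{equation*}
  2r\left(1-\frac{r}{N}\right)\leq\alpha(d-1),
\end{equation*}
then the trial lists all outer codewords in $\B(r)$.
\end{corollary}

\begin{IEEEproof}
Any $V\in\conv\B(r)$ is the mean of a random word $X\in\B(r)$. Let $X'$ be an independent copy, and let $\pi_i$ be the probability that $\enc(X)$ differs from $\vy$ in bit $i$. Since $\sum_i\pi_i\leq r\leq N/2$, concavity gives
\begin{equation*}
  \alpha\,\mathbb{E}\,\dH(X,X')\leq\sum_{i=1}^N 2\pi_i(1-\pi_i)\leq 2r\left(1-\frac{r}{N}\right).
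\end{equation*}
Thus $\|V\|^2=n-\mathbb{E}\,\dH(X,X')\geq k$, and Theorem~\ref{thm:main}(ii) applies.
\end{IEEEproof}

We turn to the BSC with crossover probability $0<p<1/2$ and let $q=2^m$. We interleave $I\geq 1$ outer codewords symbol by symbol into a sequence $u_1,\ldots,u_{nI}\in\F_2^m$, and set $u_l=0$ for all other $l$. A convolutional encoder with a memory of $\nu$ symbols emits the sections
\begin{equation*}
  \sum_{i=0}^{\nu}u_{l-i}G_{l,i},\qquad l=1,\ldots,nI+\nu,
\end{equation*}
where the $G_{l,i}$ are independent, uniformly distributed binary $m\times\nin$ matrices. Its rate in nats is $R:=(m/\nin)\ln 2$. For fixed $\nu$ and $I$, the trellis size is polynomial in $q$. Each outer codeword is decoded separately according to Theorem~\ref{thm:main}, with Hamming metric. Gallager's function \cite{gallager} is
\begin{equation*}
  E_0(\rho):=\rho\ln 2-(1+\rho)\ln\left(p^{\frac{1}{1+\rho}}+(1-p)^{\frac{1}{1+\rho}}\right).
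\end{equation*}
Since errors require a non--dominant codeword, the usual random coding argument for trellises \cite{viterbi} now applies to the concatenated code.

\begin{theorem}\label{thm:Pe}
Averaged over the inner encoder, the residual error probability of each outer codeword satisfies
\begin{equation*}
  P_e\leq 2^{nI}\exp\left(-d\,\nin E_{I,\nu}(R)\right),
\end{equation*}
where
\begin{multline*}
  E_{I,\nu}(R):=\max_{0\leq\rho\leq 1}\min\big\{I(E_0(\rho)-\rho R),\\
  (\nu+1)E_0(\rho)-\rho R\big\}.
\end{multline*}
\end{theorem}

\begin{IEEEproof}
Fix a maximizing $\rho$ and put $A:=E_0(\rho)-\rho R$. Comparison with $\rho=0$ shows that $A\geq 0$. Mark the $n$ sections whose inputs belong to the codeword under consideration. They are spaced $I$ apart.

Let $\ve$ be the channel error. If the codeword is not dominant, then there is an input difference $\vu$ with $\wt(\ve+\enc(\vu))\leq\wt(\ve)$ whose support $J$ contains at least $d$ marked sections. For fixed $J$ there are at most $q^{|J|}$ differences. For each of them, $\enc(\vu)$ is uniformly distributed on the sections $J^+:=J+\{0,\ldots,\nu\}$ and zero elsewhere. Let $Q$ be the error distribution on these $\ell:=\nin|J^+|$ bits. The probability that a suitable $\vu$ with support $J$ exists is at most
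\begin{multline}\label{eqn:gallager}
  \sum_{\ve}Q(\ve)\left(q^{|J|}\,2^{-\ell}\sum_{\ve'}\left(\frac{Q(\ve')}{Q(\ve)}\right)^{\frac{1}{1+\rho}}\right)^{\rho}\\
  =\exp\left(-\nin\left(|J|A+|J^+\setminus J|\,E_0(\rho)\right)\right).
\end{multline}

Charge $A$ to each section of $J$ and $E_0(\rho)\geq A$ to each section of $J^+\setminus J$. The windows $\{j,\ldots,j+I-1\}$ of the marked $j\in J$ are disjoint. A window contained in $J^+$ has charge at least $IA$. In any other window, let $l$ be the first element outside $J^+$. None of $l-\nu,\ldots,l$ is in $J$, so $j<l-\nu$. Hence $l-\nu,\ldots,l-1$ lie in the window and in $J^+\setminus J$, and the charge is at least $A+\nu E_0(\rho)$. Therefore (\ref{eqn:gallager}) is at most $\exp(-d\nin E_{I,\nu}(R))$. There are at most $2^{nI}$ sets $J$.
\end{IEEEproof}

For $I=1$ and any memory, $E_{I,\nu}(R)$ is the random coding exponent $E_r(R)$. When $d/n$ is fixed and $\nin$ grows, the factor $2^n$ does not affect the exponent, and we obtain Forney's exponent $(d/n)E_r(R)$ per channel use. This is the value that the error probabilities in \cite{ssbz} approach with tailbiting and an unbounded number of trials. More generally, $E_{I,\nu}(R)=IE_r(R)$ for all $I\leq\nu+1$. For Viterbi decoding followed by errors--only BMD decoding, the same argument gives $\lceil d/2\rceil$ in place of $d$.

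\section{Dealing with Non--Dominant Words}\label{sec:nondominant}

A weight matrix can cover many words that are not dominant, so other weights might fail less often. We show that the best weights can be matched up to one information symbol and a factor $10d$.

In this section, the edges carry positive rational likelihoods instead of metrics. Let $P$ be the distribution of the word spelled by a path that is drawn with probability proportional to the product of its likelihoods. This is the a posteriori distribution of an inner decoder that regards all inputs as equally likely. Define
\begin{align*}
  u(M)&:=P\{\vx: M\text{ does not cover }\vx\},\\
  u^*&:=\min_{M^*\neq 0}P\{\vx:\ip{M^*}{\vx}<\sqrt{k}\,\|M^*\|\},
\end{align*}
where the minimum is over real matrices. For outer dimension $k+1$, every matrix leaves probability at least $u^*$ uncovered.

If minima are replaced by sums and sums of metrics by products of likelihoods, a pass computes the distribution of the score. It thus gives $u(M)$, and tracing back at random draws a word from $P$ conditioned on not being covered. We use such words for perceptron updates \cite{novikoff}.

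\begin{theorem}\label{thm:competitive}
A randomized algorithm with $O(d)$ such passes finds a nonnegative integer matrix $M$ with column sums $O(d^2)$ and $\mathbb{E}\,u(M)\leq 10\,d\,u^*$.
\end{theorem}

\begin{IEEEproof}
A {\em run} starts with $M_0:=0$ and has steps $t=1,\ldots,s$, where $s:=5d$. If $u(M_{t-1})=0$, the run stops. Otherwise it draws $\vx_t$ from $P$ conditioned on not being covered by $M_{t-1}$, and sets $M_t:=M_{t-1}+t\vx_t$. We perform two independent runs and output the matrix with the smallest $u$ encountered.

Put $K:=k-1$. Since $\vx_t$ is not covered and $n=K+d$,
\begin{equation*}
  \|M_t\|^2\leq\left(\|M_{t-1}\|+t\sqrt{K}\right)^2+t^2d.
\end{equation*}
With $W_t=t(t+1)/2$, it follows by induction that
\begin{equation}\label{eqn:growth}
  \|M_t\|\leq W_t\sqrt{K}+td/\sqrt{K}.
\end{equation}
Indeed, the bracket is at most $Y:=W_t\sqrt{K}+(t-1)d/\sqrt{K}$, and $(Y+d/\sqrt{K})^2\geq Y^2+2W_td\geq Y^2+t^2d$.

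Let $M^*$ attain $u^*$, and let $S$ be the set of words with $\ip{M^*}{\vx}\geq\sqrt{k}\,\|M^*\|$. If $\vx_1,\ldots,\vx_s$ all lie in $S$, then $\|M_s\|\geq W_s\sqrt{k}$ by the Cauchy--Schwarz inequality. With (\ref{eqn:growth}), this gives the contradiction
\begin{equation*}
  d\geq\frac{s+1}{2}\sqrt{K}\left(\sqrt{k}-\sqrt{K}\right)\geq\frac{s+1}{2(1+\sqrt2)}>d.
\end{equation*}
So every run reaches $u=0$ or draws a word outside $S$. A step with $u(M_{t-1})>w>0$ draws outside $S$ with probability at most $u^*/w$. Hence all matrices of a run have $u>w$ with probability at most $su^*/w$. For two runs,
\begin{equation*}
  \mathbb{E}\,u(M)\leq\int_0^\infty\min\left\{1,(su^*/w)^2\right\}\mathrm{d}w=2su^*,
\end{equation*}
as claimed.
\end{IEEEproof}

\section{Lower Bound -- One Weighted Trial can Beat Exponentially Many Error/Erasure Trials}\label{sec:lower}

An {\em MTEE scheme} with $z$ trials maps the received vector to $z$ words in which some symbols may be erased. The map is arbitrary. It may depend on the inner code and on $n$ and $d$, it may change symbols, and it need not be efficient. However, it must not depend on which generalized RS code is used. This includes threshold erasing and adaptive erasing with any reliabilities computed by the inner decoder.

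As in \cite{ssbz}, a trial with $\varepsilon$ errors and $\tau$ erasures succeeds if $2\varepsilon+\tau<d$ for the BMD decoder, and if
\begin{equation}\label{eqn:dcf}
  (n-\tau-\varepsilon)^2>(k-1)(n-\tau)
\end{equation}
for the unweighted GS decoder. Inequality (\ref{eqn:dcf}) implies both $\varepsilon+\tau<d$ and $2\varepsilon+\tau<d+\varepsilon^2/(n-\tau)$. The former gives $\varepsilon/(n-\tau)\leq d/n$. Success therefore requires $2\varepsilon+\tau<\Delta$, where
\begin{equation*}
  \Delta:=\begin{cases} d & \text{for BMD trials},\\ d+d^2/n & \text{for unweighted GS trials}.\end{cases}
\end{equation*}

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there are constants $b$ and $\gamma>0$ with the following property. For every $m>b$ there is a time--invariant binary convolutional encoder, with $m$ input bits per section and at most $2^{b^2}$ states, such that for $16b\leq n\leq q=2^m$ and $d\leq n/2$:
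\begin{enumerate}
\item[(i)] The designed Hamming distance is $D=d$, so one weighted trial corrects all patterns of fewer than $d/2$ errors.
\item[(ii)] An MTEE scheme that succeeds for all patterns of at most $(1+\eta)\Delta/4+b$ errors, for all generalized RS codes of length $n$ and distance $d$, has $z\geq e^{\gamma d}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Choose an integer $L\geq 100$ with $(1-2/\sqrt{L})^{-1}\leq 1+\eta$, and put $b:=2^L$ and $\gamma:=1/(2Lb)$.

We first construct the encoder. For $i=1,\ldots,L$, define $h_i\in\F_2^b$ by letting $h_i(u)$ be the $i$-th binary digit of $u\in\{0,\ldots,b-1\}$. Every nonempty sum of distinct $h_i$ has weight $b/2$. Let $H$ be the space of sums with an even number of terms. Choose a linear map $f:\F_2^b\rightarrow\F_2^L$ that takes $h_i$ to the $i$-th unit vector, and a binary linear map $g$ on $\F_2^b$ with kernel $H$. Let $\psi(w)$ consist of $b/4$ copies of $f(w)$ and $b$ copies of $g(w)$. For $w\notin H$ we have $\wt(\psi(w))\geq b$. For $w\in H\setminus\{0\}$ we have $\wt(f(w))\geq 2$ and $\wt(w)=b/2$. So $\wt(\psi(w))\geq\wt(w)$ in all cases.

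Denote the bits of the symbol $x_j$ by $x_j(0),\ldots,x_j(m-1)$, with $x_j=0$ for $j\notin\{1,\ldots,n\}$. The encoder delays bit $u<b$ by $u$ sections, which gives $w_j(u):=x_{j-u}(u)$. In section $j=1,\ldots,n+b-1$, it emits $\psi(w_j)$ and the bits $x_j(b),\ldots,x_j(m-1)$. It stores $b(b-1)/2$ bits. The weight of $\enc(\vx)$ is at least the number of nonzero symbols of $\vx$, with equality if only bit $b$ is used. Hence $D=d$, and (i) follows from Corollary~\ref{cor:half}.

For (ii), let
\begin{equation*}
  t:=\left\lceil\frac{\Delta}{b(1-2/\sqrt{L})}\right\rceil.
\end{equation*}
As $\Delta\leq 3n/4$, we have $tb\leq 15n/16+b\leq n$. Draw $i_1,\ldots,i_t$ independently and uniformly from $\{1,\ldots,L\}$ and define a random word $X$ as follows. Bit $b$ of every symbol is one. For $1\leq l\leq t$ and $0\leq u<b$, bit $u$ of symbol $lb-u$ is $h_{i_l}(u)$. All other bits are zero.

For this word, $w_{lb}=h_{i_l}$ for $1\leq l\leq t$, and all other $w_j$ vanish. The value $g(h_i)$ is the same for all $i$. Replacing all copies of $f(w_j)$ in $\enc(X)$ by zeros therefore gives a vector $\vy$ that does not depend on $i_1,\ldots,i_t$. It satisfies
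\begin{equation*}
  \dH(\enc(X),\vy)=tb/4\leq(1+\eta)\Delta/4+b.
\end{equation*}
Every value of $X$ has only nonzero symbols, so it is a codeword of a generalized RS code that has these symbols as column multipliers. Thus, for every value of $X$, one of the $z$ trial words belonging to $\vy$ must succeed.

Fix one trial word. Let $Z_l\in[0,2b]$ be the contribution of positions $(l-1)b+1,\ldots,lb$ to $2\varepsilon+\tau$, counted with respect to $X$. The $Z_l$ are independent. Symbol $lb-u$ of $X$ takes two values, with probabilities $\varphi(u)$ and $1-\varphi(u)$, where $\varphi(u)$ is the fraction of ones among the $L$ digits of $u$. Whether it is erased or not, its expected contribution is at least
\begin{equation*}
  \min\{1,2\varphi(u),2-2\varphi(u)\}=1-|2\varphi(u)-1|.
\end{equation*}
The average of $(2\varphi(u)-1)^2$ over $u$ is $1/L$, so $\mathbb{E}\,Z_l\geq b(1-1/\sqrt{L})$. Success requires
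\begin{equation*}
  \sum_{l=1}^t Z_l<\Delta\leq tb\left(1-2/\sqrt{L}\right),
\end{equation*}
which is a deviation of at least $tb/\sqrt{L}$ below the mean. By Hoeffding's inequality \cite{hoeffding}, its probability is at most
\begin{equation*}
  \exp\left(-\frac{2t^2b^2/L}{t(2b)^2}\right)=e^{-t/(2L)}\leq e^{-\gamma d}.
\end{equation*}
The union bound over the trials gives $ze^{-\gamma d}\geq 1$.
\end{IEEEproof}

For these codes, Viterbi decoding followed by a single errors--only BMD trial already corrects fewer than $d/4$ errors. For large $d$, subexponentially many BMD trials thus improve this radius by a factor of at most about $1+\eta$, while one weighted trial doubles it. Unweighted GS trials stay below about $(1+\eta)3d/8$, and at high outer rates they are hardly better than BMD trials.

\section{Conclusions}\label{sec:conclusions}

With a generalized RS outer code, Forney's guarantees do not depend on confining inner error events to single outer symbols. For any inner trellis with integer metrics, one weighted GS trial finds a dominant codeword. This gives half the designed distance and, for random convolutional codes on the BSC, Forney's exponent. Error/erasure trials that are chosen independently of the outer code do depend on such confinement: without it, exponentially many of them can be necessary for the same radius.

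Our multiplicities are polynomial but large, and we make no claim about practical complexity. Also, the encoders of Theorem~\ref{thm:lower} were built for the separation. We do not know how large the gap is for the standard convolutional code of \cite{ccsds}.

\end{document}
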